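\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\U}{\mathbb U}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}

\title{Universality of the moments of BCH mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carpentier and Verzelen recently used dual BCH codes to build Bernoulli mixtures in dimension $d$, with $2(d+1)^m$ groups, that are hard to cluster. The moments of these mixtures are indexed by bipartite graphs, and each one counts the copies of a fixed binary code inside a BCH code of length $d$. We ask which functions of $d$ arise in this way. For $m=1$, linear algebra gives the answer. For every $m\geq2$, we prove that the moments are as general as point counts of algebraic varieties. Given any affine variety $Z$ over $\F_2$, we construct a graph whose normalized moment is $(1+O(1/d))\,d^{-N}|Z(\F_{d+1})|$ for some integer $N$. Moreover, $|Z(\F_{d+1})|$ is an exact combination of moments with coefficients rational in $d$. Consequently, the known necessary condition for a moment to be nonzero is not sufficient, deciding whether a moment is nonzero is NP-complete, and the first dimension in which it is nonzero can be doubly exponential in its degree. The main step is a rigidity theorem: an injective map on the binary polynomials of a suitable bounded degree that preserves BCH codewords is, up to an affine change, evaluation at a point.
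\end{abstract}

\section{Introduction}

Low-degree lower bounds rest on moment computations. In many planted models, the moment attached to a graph has an order of magnitude that can be read from its numbers of nodes, edges and components. This paper examines whether any such description exists for mixtures whose centers come from a BCH code.

\subsection{BCH mixtures and BCH codes}

\paragraph{BCH mixtures.} Let $d=2^u-1$ and $K=(d+1)^m$. In the model of Carpentier and Verzelen~\cite{CV}, the centers are the $K$ words of a dual BCH code and their opposites, with randomly permuted and flipped coordinates. A multilinear monomial in the data is described by a bipartite graph $G=(V,W,E)$, where $V$ indexes observations and $W$ indexes coordinates. When all degrees are even, its expectation is an explicit multiple of the probability $p_G(d)$ that distinct random elements $x_w\in\F_{d+1}^*$ satisfy
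\begin{equation}\label{eq:system}
\sum_{w\sim v}x_w^j=0\ ,\qquad v\in V,\quad j=1,3,\ldots,2m-1\enspace .
\end{equation}

\paragraph{Copies of a code.} The neighborhoods of the nodes of $V$ span a binary code $\cC_G\subset\F_2^W$. System~\eqref{eq:system} says that the labeling $x$ sends $\cC_G$ into the BCH code of length $d$ and designed distance $2m+1$. Thus, describing the moments is the same as describing which even-weight codes a long BCH code contains, and how often.

\subsection{Counting the copies of a fixed code}

\paragraph{Combinatorial bounds.} It is shown in~\cite{CV} that $p_G(d)=0$ unless $\cC_G$ has minimum distance at least $2m+2$, and that $p_G(d)=O(d^{-\lceil b(G)\rceil})$, where $b(G)$ is a linear function of the numbers of nodes, edges and components. This exponent is attained by one family of graphs. For a random linear code with $mu$ parity checks, the counterpart of $p_G(d)$ would be $(d+1)^{-m\dim\cC_G}$; see~\cite{MRRSW} for the local structure of random codes.

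\paragraph{Special codes.} When $\dim\cC_G=1$, the problem is the weight distribution of BCH codes, which is asymptotically binomial~\cite{Sid}. Subcodes of small dimension have been studied through generalized Hamming weights~\cite{FTW,GV}. Recent work on generalized covering radii finds geometrically irreducible components in particular systems of simultaneous power sums and applies the Lang--Weil estimates to them~\cite{XYZ,BZ}.

These results give either upper bounds or information on particular families. They leave two questions.
\begin{itemize}
\item \emph{Does the distance condition guarantee that $p_G(d)\neq0$ for large $d$? If not, is there an efficient criterion?}
\item \emph{Which functions of $d$ occur as $p_G(d)$?}
\end{itemize}

\subsection{Our contribution}

We answer both questions for every $m$. For $m=1$, the distance condition is sufficient and $p_G(d)\sim d^{-\dim\cC_G}$. For $m\geq2$, Theorem~\ref{thm:main} shows that the number of solutions of \emph{any} polynomial system over $\F_2$ occurs as $p_G(d)$, up to a power of $d$ and a relative error $O(1/d)$. The construction is efficient, so there is no polynomial-time criterion for non-vanishing unless $\mathrm P=\mathrm{NP}$. Theorem~\ref{thm:exact} removes the error term: over $\mathbb Q(d)$, the moments span the same space as the point counts of varieties over $\F_2$. All this already holds for double-error-correcting BCH codes. It also covers prime values of $u$, for which $\F_{d+1}$ has no intermediate subfield.

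The difficulty is that~\eqref{eq:system} offers no elementary operation from which to build a computation. Each useful constraint involves at least $2m+2$ variables and imposes $m$ equations at once. For instance, one cannot directly impose $x_1+x_2+x_3+x_4=0$, because the accompanying cubic equation forces two variables to coincide. We obtain addition and multiplication as nonlinear consequences of a highly overdetermined system, whose solutions we classify (Theorem~\ref{thm:rigid} and Proposition~\ref{prop:frame}).

\subsection{Other related works}

\paragraph{Universality theorems.} The model for our statements is Mn\"ev's theorem on realization spaces of matroids~\cite{Mnev,LV}. The second part of Theorem~\ref{thm:exact} is the analogue of the theorem of Belkale and Brosnan on graph hypersurfaces~\cite{BB}. Breaking equations into elementary operations, and shifting values to avoid degeneracies, are standard devices in this literature~\cite{Shor,LV}, and we use them in Lemma~\ref{lem:normal}. Particular curves have long been known to govern weight distributions of cyclic codes~\cite{Schoof}. We know of no earlier universality result for subcodes of BCH codes.

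\paragraph{Rigidity.} The automorphism groups of BCH codes were determined by Berger and Charpin~\cite{BC}. We need a local statement, about maps from a set of bounded size into an arbitrary field. Studying additive maps through the action of dilations is a familiar method for functional equations that characterize field homomorphisms, see e.g.~\cite{GKV}.

\subsection{Organization of the manuscript}

Section~\ref{sec:main} states the results. Section~\ref{sec:frames} introduces the rigid configurations, called frames, and Section~\ref{sec:disc} discusses what remains open. Theorems~\ref{thm:main} and~\ref{thm:exact} are derived from rigidity in Section~\ref{sec:org}. Rigidity is proved in Section~\ref{sec:rigid}, except for one lemma, which is in the appendix with the remaining proofs.

\subsection{Notation}

We fix $m$ and write $J=\{1,3,\ldots,2m-1\}$, $q=d+1=2^u$ and $[r]=\{1,\ldots,r\}$. The letter $F$ always denotes a field of characteristic $2$, and ``transcendental'' means transcendental over $\F_2$. We set $\K=\F_2(t)$ and write $\cP_h$ for the polynomials in $\F_2[t]$ of degree at most $h$. An affine variety $Z$ over $\F_2$ is given by a finite system of polynomial equations, and $Z(F)$ is its solution set in $F$. It may be reducible or empty.

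\section{Model and main results}\label{sec:main}

For $k\in\F_q^J$ and $x\in\F_q^*$, let $\mu_{k,x}=(-1)^{\mathrm{Tr}(\sum_{j\in J}k_jx^j)}$. Draw independently a uniform bijection $\sigma:[d]\to\F_q^*$, uniform labels $k^*(i)\in\F_q^J$, and uniform signs $\varepsilon_i$ and $a_l$. Given these, the observations $Y_{il}\in\{-1,1\}$ are independent with mean $\varepsilon_ia_l\mu_{k^*(i),\sigma(l)}\Delta/\sqrt d$, where $0<\Delta\leq\sqrt d$. This is the model of~\cite{CV}.

Let $G=(V,W,E)$ be a bipartite graph with even degrees, and let $\U_G(F)$ be the set of injective maps $x:W\to F^*$ that satisfy~\eqref{eq:system}. For $d\geq|W|$, label $V$ by distinct rows and $W$ by distinct columns. Orthogonality of characters gives
\[
\mathbb E\Big[\prod_{(v,w)\in E}Y_{vw}\Big]=\Big(\frac{\Delta}{\sqrt d}\Big)^{|E|}p_G(d)\ ,\qquad p_G(d)=\frac{(d-|W|)!}{d!}\,|\U_G(\F_q)|\enspace .
\]
We call $G$ \emph{admissible} if its degrees are even and every nonzero word of $\cC_G$ has weight at least $2m+2$. For graphs with even degrees, this is Condition $(\mathcal W_G)$ of~\cite{CV}.

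For comparison, we first record two cases where BCH codes behave like random codes. The second follows from the classical character sum argument for weight distributions.

\begin{proposition}\label{prop:tame}
Let $G$ be admissible. Assume that $m=1$, or that every nonzero subcode $\cC'\subset\cC_G$ satisfies $|\mathrm{supp}\,\cC'|>2m\dim\cC'$. Then $p_G(d)=(1+O(d^{-1/2}))\,d^{-m\dim\cC_G}$ as $d\to\infty$.
\end{proposition}

Our main result describes what happens without these assumptions.

\begin{theorem}\label{thm:main}
Let $m\geq2$. There is a constant $C=C(m)$ such that, for every affine variety $Z$ over $\F_2$, there exist an admissible graph $G$ and an integer $N$ with the following properties.
\begin{itemize}
\item[(i)] If $Z(\F_{d+1})$ is empty, then $p_G(d)=0$.
\item[(ii)] If $d\geq2C|W|^2$, then
\[
p_G(d)=(1+\epsilon_d)\,\frac{|Z(\F_{d+1})|}{d^N}\ ,\qquad |\epsilon_d|\leq\frac{C|W|^2}{d}\enspace .
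\]
\end{itemize}
If $Z$ is given by equations of degree at most $3$, with at most $\ell$ variables and $\ell$ monomials in total, then $G$ has at most $C\ell$ nodes and edges and is computable in polynomial time.
\end{theorem}

\begin{corollary}\label{cor}
Fix $m\geq2$.
\begin{itemize}
\item[(a)] Some admissible graph has $p_G(d)=0$ for every $d$. Up to finitely many elements, the sets $\{u:p_G(2^u-1)\neq0\}$ are exactly the finite unions of sets of the form $r\mathbb N$.
\item[(b)] For every large $k$, there is an admissible graph with $O(k)$ edges such that $p_G(2^u-1)\neq0$ if and only if $2\cdot3^{k-1}$ divides $u$.
\item[(c)] Given $G$ and $d$, deciding whether $p_G(d)\neq0$ is NP-complete. It remains NP-hard for admissible graphs with $d=O(|W|^2)$.
\end{itemize}
\end{corollary}

The next theorem gives exact identities.

\begin{theorem}\label{thm:exact}
Let $m\geq2$ and let $Z$ be an affine variety over $\F_2$.
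\begin{itemize}
\item[(a)] If $Z$ is integral of positive dimension, then there are a dense open subset $Z^\circ$ and an admissible graph $G$ such that, for all $d\geq|W|$,
\begin{equation}\label{eq:exact}
p_G(d)=\frac{(d+1-|W|)!}{(d-1)!}\,|Z^\circ(\F_{d+1})|\enspace .
\end{equation}
\item[(b)] In general, there are finitely many admissible graphs $G_i$ and rational functions $c_i$ with rational coefficients such that $|Z(\F_{d+1})|=\sum_ic_i(d)\,p_{G_i}(d)$ for all large $d$.
\end{itemize}
\end{theorem}

Conversely, $\U_G$ is itself an affine variety over $\F_2$. Hence part~(b) determines the span of the moments completely.

\section{Definition and properties of the frames}\label{sec:frames}

\subsection{Definition}

A finite subset $c$ of a field of characteristic $2$ is a \emph{check} if $|c|$ is even and $\sum_{f\in c}f^j=0$ for all $j\in J$. By squaring, the sums then vanish for all $0\leq j\leq2m$. Checks are stable under symmetric differences and, by the binomial formula, under invertible affine maps. By the Vandermonde determinant, a nonempty check has at least $2m+2$ elements.

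Let $S$ be a subset of such a field. An \emph{embedding} of $S$ in $F$ is an injective map $x:S\to F$ that sends every check contained in $S$ to a check. When $S$ is finite, let $G[S]$ be the graph with $W=S$ that has, for each nonempty check $c\subset S$, two nodes of $V$ with neighborhood $c$. This graph is admissible, and $\U_{G[S]}(F)$ is the set of embeddings of $S$ that avoid $0$.

A map $x:\cP_h\to F$ is \emph{standard} if, for some $a,b,\theta\in F$,
\[
x(f)=a+bf(\theta)\ ,\qquad f\in\cP_h\enspace .
\]
A standard map, injective or not, satisfies $\sum_{f\in c}x(f)^j=0$ for all checks $c\subset\cP_h$ and all $j\in J$.

\paragraph{Intuition.} One could first try the additive group generated by algebraically independent elements. For $m=2$, its checks are the sets on which all quadratic functions sum to zero. Since $f^3$ and $f^9=f^8f$ are both quadratic, $f\mapsto f^3$ is an embedding, so these checks do not even enforce additivity. The set $\cP_h$ has many more checks: it has $2^{h+1}$ elements, while its checks form a code of codimension at most $m^2h+m+1$. These additional checks record the multiplication by $t$.

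\subsection{Properties}

\begin{theorem}\label{thm:rigid}
Let $m\geq2$. Every embedding of $\K$ in $F$ has the form $x(f)=a+bf(\theta)$, with $a,b\in F$ and $\theta\in F$ transcendental.
\end{theorem}

\begin{proposition}\label{prop:frame}
Let $m\geq2$. There is $h=h(m)\geq2$ such that, for every field $F$:
\begin{itemize}
\item[(i)] every embedding of $\cP_h$ in $F$ is standard;
\item[(ii)] for $r>h$, every embedding of $\F_{2^r}$ in $F$ has the form $a+b\phi$, where $\phi$ is a field homomorphism.
\end{itemize}
\end{proposition}

We fix this $h$ and call a copy of $G[\cP_h]$ a \emph{frame}. In a frame, the values at $0$, $1$ and $t$ determine all the others. If they are $0$, $y$ and $y'$, then the nodes $1+t$ and $t^2$ carry $y+y'$ and $y'^2/y$.

\section{Discussion}\label{sec:disc}

\paragraph{Consequences for low-degree analyses.} The lower bound of~\cite{CV} uses upper estimates on $p_G$, and our results do not change any clustering threshold. They show a limit on how far such estimates can be refined. By Corollary~\ref{cor}, there is in general no exponent $\beta(G)$, finite or infinite, with $p_G(d)\asymp d^{-\beta(G)}$, since a moment can vanish for infinitely many $d$ and be nonzero for infinitely many others.

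\paragraph{Intermediate densities.} Frames carry codes of high rate, whereas Proposition~\ref{prop:tame} covers codes all of whose subcodes have rate below $1/(2m)$ on their support. We do not know at which rate the arithmetic behavior starts. Counting equations and unknowns suggests $1/m$.

\paragraph{Effectiveness and singularities.} The constant $h(m)$ comes from a compactness argument, and we give no explicit bound on it. Our parametrizations also concern points with values in fields. We make no claim about nilpotent elements in the schemes defined by~\eqref{eq:system}.

\section{Proof organization for Theorems~\ref{thm:main} and~\ref{thm:exact}}\label{sec:org}

Throughout this section, $m\geq2$ and we use Proposition~\ref{prop:frame}. We first express polynomial equations through the two operations that a frame provides, and then we glue frames together.

\subsection{Reduction to two operations}

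\begin{lemma}\label{lem:normal}
Let $\mathcal Q$ be a finite set of nonzero polynomials in $\F_2[X_0,\ldots,X_r]$. There are Laurent polynomials $R_0=1,R_1,\ldots,R_M$, including $X_0,\ldots,X_r$, and a system $\Sigma$ of equations of the form
\begin{equation}\label{eq:gate}
y_k=y_i\,g(y_j/y_i)\ ,\qquad g\in\{1+t,\ t^2\}\enspace ,
\end{equation}
with the following properties.
\begin{itemize}
\item[(i)] A vector $y\in(F^*)^{M+1}$ solves $\Sigma$ if and only if $y=(\lambda R_i(X))_i$ for some $\lambda\in F^*$ and some common zero $X\in(F^*)^{r+1}$ of $\mathcal Q$.
\item[(ii)] If $X_0,\ldots,X_r$ have the same negative valuation in a valued field, then all $R_i(X)$ are nonzero, and $R_j(X)/R_i(X)$ has nonzero valuation for each equation~\eqref{eq:gate}.
\end{itemize}
If the degrees in $\mathcal Q$ are at most $3$, then the $R_i$ have bounded degrees, and the size of $\Sigma$ is linear in $r$ and the number of monomials.
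\end{lemma}

\begin{proof}
The equations are homogeneous, so we may normalize $y_0=1$. Start with the list $1,X_0,\ldots,X_r$. Suppose that a monomial $A$ of positive degree is listed, and let $B$ be one of the $X_i$. Append four entries $B^2$, $B^{-2}$, $A^2B^2$, $AB$, and four equations with $g=t^2$ whose triples $(y_i,y_j,y_k)$ are
\[
(1,B,B^2)\ ,\quad(B^2,1,B^{-2})\ ,\quad(B^{-2},A,A^2B^2)\ ,\quad(1,AB,A^2B^2)\enspace .
\]
These equations force the new variables to take the indicated values. For the last one, we use that squaring is injective.

In this way we list all monomials of $\mathcal Q$, and also $X_0^D$, where $D$ is one more than the largest degree in $\mathcal Q$. For $Q=A_1+\cdots+A_e\in\mathcal Q$, append the entries $S_a=X_0^D+A_1+\cdots+A_a$ for $1\leq a<e$. Add the equations with $g=1+t$ and triples $(S_{a-1},A_a,S_a)$, $1\leq a\leq e$, where $S_0$ and $S_e$ both denote the entry $X_0^D$. The last equation says that $Q(X)=0$, which proves~(i).

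In~(ii), each $S_a$ has the valuation of $X_0^D$. Hence each ratio has the valuation of a nonzero power of $X_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Introducing auxiliary variables for products does not change the number of points. We may therefore assume that $Z$ is defined by polynomials of degree at most $3$ in $z_1,\ldots,z_r$. Substitute $z_i=X_i+X_0$ and apply Lemma~\ref{lem:normal}. The common zeros are the vectors $X=(\omega,z_1+\omega,\ldots,z_r+\omega)$ with $z\in Z(F)$ and $\omega\in F$.

\medskip\noindent\emph{Step 1: the graph.}
For each variable $y_i$, create a pair of nodes in $W$. For each equation~\eqref{eq:gate}, create a frame, and \emph{link} its pairs of nodes $(0,1)$, $(0,t)$ and $(0,g)$ to the pairs of $y_i$, $y_j$ and $y_k$, respectively.

A link between $(A,A')$ and $(B,B')$ consists of two new nodes $P,P'$ and two new frames. The nodes $0,1,t,1+t$ are identified with $A,P,A',P'$ in the first frame, and with $B,P,B',P'$ in the second. This defines $G$, with the announced size.

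\medskip\noindent\emph{Step 2: admissibility.}
All degrees are even. Each frame shares at most four nodes with other frames, and two frames share at most two nodes. A word of $\cC_G$ is a symmetric difference of checks, one from each frame. If exactly one of these is nonempty, the word has weight at least $2m+2$. If two are, its weight is at least $2(2m+2)-4$. If three or more are, its weight is at least $3(2m-2)$. Since $m\geq2$, all these bounds are at least $2m+2$.

\medskip\noindent\emph{Step 3: the solutions.}
Let $x\in\U_G(F)$, and let $y_i\neq0$ be the sum of the two values on the $i$-th pair. By Proposition~\ref{prop:frame}, $x$ is standard on every frame. Each link therefore gives
\[
x_A+x_{A'}=x_P+x_{P'}=x_B+x_{B'}\enspace ,
\]
and the equation frames show that $y$ solves $\Sigma$. Thus $y_i=\lambda R_i(X)$ for a unique triple $(\lambda,\omega,z)$ with $z\in Z(F)$. All values of $x$ are then given by the following formulas.
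\begin{itemize}
\item The $i$-th pair carries $\tau_i$ and $\tau_i+y_i$, for some $\tau_i$.
\item The frame of an equation $e$ carries $\tau_e+y_if(y_j/y_i)$, $f\in\cP_h$, for some $\tau_e$.
\item In a link to the $i$-th pair, put $p=x_P$. The first frame carries
\[
x_A+(p+x_A)\,f\Big(\frac{y_i}{p+x_A}\Big)\ ,\qquad f\in\cP_h\enspace ,
\]
and the second carries the same expression with $x_B$ in place of $x_A$.
\end{itemize}
Let $\xi\in F^s$ collect $\lambda$, $\omega$, all the $\tau$'s, and one $p$ per link. Call $\xi$ \emph{good} for $z$ if all $X_i$ and $y_i$ are nonzero, and the formulas are defined and give distinct nonzero values. A good $\xi$ gives a map that is standard on every frame, hence an element of $\U_G(F)$. Consequently, $\U_G(F)$ is in bijection with the pairs $(z,\xi)$ such that $z\in Z(F)$ and $\xi$ is good for $z$. This proves~(i).

\medskip\noindent\emph{Step 4: most parameters are good.}
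Fix $z\in Z(F)$ and view the values as rational functions of $\xi$. We claim that they are nonconstant and pairwise distinct. Apply Lemma~\ref{lem:normal}(ii) with the valuation $-\deg_\omega$. It shows that each $y_i$ is nonzero, and that each ratio $y_j/y_i$ in $\Sigma$ is nonconstant and hence transcendental.

The values on one pair, or on one equation frame, are therefore distinct. Each is the corresponding $\tau$ plus a function of $(\lambda,\omega)$, so values from different pairs or equation frames are distinct too.

Each new node of a link depends nontrivially on the parameter $p$ of that link, and no other node depends on this parameter. Within either frame of the link, the values are distinct because the argument of $f$ is transcendental. It remains to compare new nodes lying only in the first frame with those lying only in the second. These have $\deg f\geq2$. As functions of $p$, their only finite pole is at $x_A$ for the first frame and at $x_B\neq x_A$ for the second. This proves the claim.

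All these rational functions have degree $O_m(1)$. Hence the parameters that are not good lie in the zero set of a nonzero polynomial of degree $O_m(|W|^2)$. By the Schwartz--Zippel bound,
\[
|\U_G(\F_q)|=\big(1+O_m(|W|^2/q)\big)\,q^s\,|Z(\F_q)|\enspace .
\]
Finally, $s\leq|W|$. For $d\geq|W|^2$, both $(q/d)^s$ and $d^{|W|}(d-|W|)!/d!$ equal $1+O(|W|^2/d)$. This gives~(ii) with $N=|W|-s$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

\emph{Proof of (a).} Let $R=\F_2[z_1,\ldots,z_r]$ be the coordinate ring of $Z$. It contains a transcendental element $\omega_0$. Extend $-\deg_{\omega_0}$ to a real valuation on $\mathrm{Frac}\,R$. If $\omega$ is a large power of $\omega_0$, then $X_0=\omega$ and $X_i=z_i+\omega$ generate $R$ and have the same negative valuation. Apply Lemma~\ref{lem:normal} to generators of their ideal of relations, and regard the $R_i$ as elements of $\mathrm{Frac}\,R$.

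Let $W$ consist of $0$, the $R_i$, and the elements $R_if(R_j/R_i)$ for all equations~\eqref{eq:gate} and all $f\in\cP_h$. Set $G=G[W]$. Let $R^\circ$ be obtained from $R$ by inverting the $X_i$, then the $R_i$, and then all nonzero differences of elements of $W$. Its spectrum $Z^\circ$ is a dense open subset of $Z$.

Every homomorphism $\phi:R^\circ\to F$ restricts to an embedding of $W$ that fixes $0$ and $1$, and this restriction determines $\phi$. Conversely, let $x$ be such an embedding and put $y_i=x(R_i)\neq0$. For each equation, $R_j/R_i$ is transcendental, so $f\mapsto x(R_if(R_j/R_i))$ is an embedding of $\cP_h$. By Proposition~\ref{prop:frame}, it equals $y_if(y_j/y_i)$. Thus $y$ solves $\Sigma$ with $y_0=1$. Lemma~\ref{lem:normal}(i) gives a homomorphism $\phi:R\to F$ whose extension to the inverses of the $X_i$ and $R_i$ agrees with $x$ on $W$. Since $x$ is injective, $\phi$ extends to $R^\circ$.

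Each embedding of $W$ is therefore uniquely of the form $a+b\phi$ with $b\neq0$. Over $\F_q$, exactly $q-|W|$ values of $a$ avoid zero. Hence $|\U_G(\F_q)|=(q-1)(q-|W|)|Z^\circ(\F_q)|$, which is~\eqref{eq:exact}.

\medskip\noindent\emph{Proof of (b).} Let $\mathcal M$ be the $\mathbb Q(d)$-span of the functions $p_G$ with $G$ admissible, where functions that agree for large $d$ are identified. By~(a) and Noetherian induction, $Z$ is a finite disjoint union of closed points and of locally closed subsets whose point counts lie in $\mathcal M$. A closed point of degree $r$ contributes $e_r=r\mathbf 1\{r\mid u\}$.

For $r>h$, Proposition~\ref{prop:frame}(ii) shows that~\eqref{eq:exact} holds for $G[\F_{2^r}]$ with $e_r$ in place of $|Z^\circ(\F_q)|$. So $e_r\in\mathcal M$. For $r\leq h$, apply~(a) to $R=\F_{2^r}[\omega]$. The complement of $Z^\circ$ is a finite set of points whose degrees are multiples of $r$. Hence $(q-a_1)e_r-\sum_{k\geq2}a_ke_{rk}\in\mathcal M$ for some integers $a_k$, almost all zero. Downward induction on $r$ concludes the proof. \qed

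\section{Rigidity of the frames}\label{sec:rigid}

\subsection{Additive maps and test sets}

Assume in this subsection that $F$ is algebraically closed. Let $M$ be the $F$-vector space of additive maps $\K\to F$. The field $\K$ acts on it by $(g\cdot L)(f)=L(gf)$. In particular, $M$ is an $F[t]$-module, and we write $M_0$ for its torsion submodule. For transcendental $\theta\in F$, define $\partial_{\theta,k}\in M$ by the formal expansion
\[
f(\theta+\eta)=\sum_{k\geq0}\partial_{\theta,k}(f)\,\eta^k\enspace .
\]
Since $f$ has coefficients in $\F_2$, we have $\partial_{\theta,k}(f)^2=\partial_{\theta^2,k}(f)$. Choose one representative in each orbit $\{\theta^{2^i}:i\in\mathbb Z\}$, and write $\zeta_{\theta,k}=\partial_{\theta,k}$ when $\theta$ is a representative.

We shall use the polarization identity
\begin{equation}\label{eq:polar}
\sum_{I\subset[r]}\ \prod_{a=1}^eL_a\Big(\sum_{i\in I}f_i\Big)=
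\begin{cases}\det\big(L_a(f_i)\big)_{a,i}&\text{if }e=r,\\0&\text{if }e<r,\end{cases}
\end{equation}
for additive maps $L_a$. It holds because the term $\prod_aL_a(f_{i_a})$ occurs $2^{r-|\{i_1,\ldots,i_e\}|}$ times.

\begin{lemma}\label{lem:indep}
The maps $\partial_{\theta,k}$ form a basis of $M_0$. The monomials in the $\zeta_{\theta,k}$ with nonnegative exponents in $\mathbb Z[1/2]$ are linearly independent functions on $\K$.
\end{lemma}

\begin{proof}
If $t\cdot L=\theta L$, then $L(gf)=g(\theta)L(f)$ for all $g\in\F_2[t]$. Thus $L=0$ if $\theta$ is algebraic, and $L=L(1)\partial_{\theta,0}$ otherwise. Since $(t-\theta)\cdot\partial_{\theta,k}=\partial_{\theta,k-1}$ for $k\geq1$, the $\partial_{\theta,k}$ form a basis of the generalized eigenspace of $\theta$. This proves the first claim.

By binary expansion of the exponents, the monomials in the second claim correspond bijectively to the products of distinct maps $\partial_{\theta,k}$. Suppose that a nontrivial combination vanishes, and let $r$ be the largest number of factors that occurs. Identity~\eqref{eq:polar} yields a nontrivial relation between the determinants attached to distinct $r$-subsets of a basis. These determinants involve disjoint sets of basis tensors of $M_0^{\otimes r}$, a contradiction.
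\end{proof}

Let $\cT\subset\F_2(s,t)$ be the span of the products $f(s)g(t)$ with $f,g\in\K$, so that $\cT\simeq\K\otimes_{\F_2}\K$. A bar over an element of $\cT$ denotes the exchange of $s$ and $t$. For a finite set $c\subset\K^*$ and $j,k\in J\cup\{0\}$, define
\[
\chi_{jk}(c)=\sum_{f\in c}f(s)^jf(t)^k\in\cT\enspace .
\]
The following lemma, proved in Appendix~\ref{app:test}, provides sets that isolate one of these sums.

\begin{lemma}\label{lem:test}
\begin{itemize}
\item[(i)] For $j\in J$ and $g\in\K$, there is a finite $c\subset\K^*$ with $\sum_{f\in c}f^j=g$ and $\sum_{f\in c}f^{j'}=0$ for all other $j'\in J$.
\item[(ii)] For $j,k\in J$, there is a nonzero $\Lambda\in\cT$ such that, for every $g\in\cT$, some finite $c\subset\K^*$ satisfies
\[
\chi_{jk}(c)=\begin{cases}\Lambda g&\text{if }j\neq k,\\ \Lambda g+\overline{\Lambda g}&\text{if }j=k,\end{cases}
\]
and $\chi_{j'k'}(c)=0$ for all $j',k'\in J\cup\{0\}$ with $(j',k')\notin\{(j,k),(k,j)\}$.
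\end{itemize}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:rigid}}

We may assume that $F$ is algebraically closed and, after a translation, that $x(0)=0$. Let $\cD$ be the space of functions
\[
f\mapsto\sum_{j\in J}L_j(f^j)\ ,\qquad L_j\in M\enspace .
\]
By Lemma~\ref{lem:test}(i), the coefficients $L_j$ are unique. Let $\cD_0$ be the subspace where they all belong to $M_0$.

For $k\in J$, the assignment $(1,(f^j)_{j\in J})\mapsto x(f)^k$ respects all $\F_2$-linear relations, because these relations are the checks. It therefore extends to an additive map $\F_2\times\K^J\to F$. As $x(0)=0$, we get $x^k\in\cD$ for all $k\in J$.

\medskip\noindent\emph{Step 1: $x$ belongs to $\cD_0$.}
Write $x(f)=\sum_jL_j(f^j)$ and $L_j'(f)=L_j(f)^2$, so that $x(f)^2=\sum_jL'_j(f^j)$. We identify $M\otimes_FM$ with a space of additive maps on $\cT$.

Fix $j,k\in J$. The set $c$ given by Lemma~\ref{lem:test}(ii) is a check, so
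\[
0=\sum_{f\in c}x(f)^2x(f)=\sum_{j',k'\in J}(L'_{j'}\otimes L_{k'})\big(\chi_{j'k'}(c)\big)=(L'_j\otimes L_k+L_j\otimes L'_k)(\Lambda g)\enspace .
\]
Since $g$ is arbitrary, $\Lambda$ annihilates $L'_j\otimes L_k+L_j\otimes L'_k$.

We claim that $\Lambda$ acts injectively on $M\otimes_F(M/M_0)$. Up to a unit, $\Lambda=\sum_{i\leq e}\Lambda_i(s)t^i$ with $\Lambda_e\neq0$. The torsion-free $F[t]$-module $M/M_0$ is a directed union of free modules $F[t]^r$. On $M\otimes_FF[t]^r=M[t]^r$, multiplication by $\Lambda$ is injective, because its leading coefficient $\Lambda_e\in\K^*$ is invertible on $M$. This proves the claim.

Writing $[L]$ for the class of $L$ modulo $M_0$, we obtain
\[
L'_j\otimes[L_k]=L_j\otimes[L'_k]\ ,\qquad j,k\in J\enspace .
\]
Suppose that $[L_k]\neq0$ for some $k$. Apply to the second factor a linear form that equals $1$ at $[L_k]$. This gives $\kappa\in F$ with $L'_j=\kappa L_j$ for all $j$. Then $x^2=\kappa x$, so $x$ takes at most two values, contrary to injectivity. Hence $x\in\cD_0$.

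\medskip\noindent\emph{Step 2: the powers of $x$ belong to $\cD_0$.}
The operator $(T\Phi)(f)=\Phi(tf)$ acts on the coefficients of $\Phi\in\cD$ by $L_j\mapsto t^j\cdot L_j$. By uniqueness of the coefficients, $\Phi$ belongs to $\cD_0$ if and only if the functions $T^i\Phi$, $i\geq0$, span a finite-dimensional space. The latter property is stable under products. Therefore $x^k\in\cD_0$ for all $k\in J$.

\medskip\noindent\emph{Step 3: a degree bound.}
By Lemma~\ref{lem:indep}, we may compute with the $\zeta_{\theta,k}$ as with indeterminates. The space $\cD_0$ is spanned by the functions $H_{\theta,j,k}^{2^i}$, with $\theta$ a representative, $i\in\mathbb Z$, $j\in J$ and $k\geq0$. Here $H_{\theta,j,k}$ is the coefficient of $\eta^k$ in $(\sum_l\zeta_{\theta,l}\eta^l)^j$, which is homogeneous of degree $j$. In particular, $\cD_0$ is stable under squares and square roots.

Choose $i_0\in\mathbb Z$ such that $y=x^{2^{i_0}}$ is an ordinary polynomial in the $\zeta$'s, but not the square of one. Then $\partial y/\partial\zeta\neq0$ for some variable $\zeta$. Since $y^{2m-1}\in\cD_0$, each of its monomials has the form $A^{2^i}$, where $A$ is an ordinary monomial of odd degree at most $2m-1$. As $A$ has an odd exponent, we must have $i\geq0$. The monomials with $i\geq1$ have zero derivative. Hence the nonzero polynomial
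\[
\frac{\partial (y^{2m-1})}{\partial\zeta}=y^{2m-2}\,\frac{\partial y}{\partial\zeta}
\]
has degree at most $2m-2$. Since $m\geq2$ and $y(0)=0$, it follows that $y=\sum\gamma_{\theta,k}\zeta_{\theta,k}$ is a linear form.

\medskip\noindent\emph{Step 4: conclusion.}
The cubic form $y^3=\sum_{\alpha,\beta}\gamma_\alpha^2\gamma_\beta\zeta_\alpha^2\zeta_\beta$ belongs to $\cD_0$. By homogeneity, it is a combination of the forms
\[
H_{\theta,3,k}=\sum_{2a+b=k}\zeta_{\theta,a}^2\zeta_{\theta,b}\enspace .
\]
None of these mixes two representatives, so $y$ involves a single $\theta$. Let $k$ be maximal with $\gamma_{\theta,k}\neq0$. The coefficients of $\zeta_{\theta,k}^3$ and $\zeta_{\theta,0}^2\zeta_{\theta,3k}$ must agree, that is $\gamma_{\theta,k}^3=\gamma_{\theta,0}^2\gamma_{\theta,3k}$. This forces $k=0$. Thus $y(f)=\gamma_{\theta,0}f(\theta)$, and $x=y^{2^{-i_0}}$ has the same form. \qed

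\subsection{Proof of Proposition~\ref{prop:frame}}

We first show that being standard is a local property.

\begin{lemma}\label{lem:local}
Let $x:\cP_{e+2}\to F$. Assume that, for all $a\in\cP_e$ and $0\leq i\leq e$, the map $f\mapsto x(a+t^if)$ is injective and standard on $\cP_2$. Then $x$ is standard on $\cP_e$.
\end{lemma}

\begin{proof}
Set $\beta_i(a)=x(a+t^i)+x(a)$, which is nonzero for $i\leq e+2$. The assumption gives $\beta_i\beta_{i+2}=\beta_{i+1}^2$, so $\beta_i(a)=\beta_0(a)\theta(a)^i$ for some $\theta(a)\neq0$. It also shows that $\beta_i$ and $\beta_{i+1}$ are unchanged when $a$ is replaced by $a+t^i$, for $i\leq e$. The same then holds for $\theta$ and $\beta_0$, which are therefore constant on $\cP_e$. Adding one monomial at a time gives $x(f)=x(0)+\beta_0f(\theta)$.
\end{proof}

\noindent\emph{Step 1: compactness.}
For an injective map, being standard on $\cP_2$ is expressed by finitely many polynomial equations. They say that $x+x(0)$ is additive and that
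\[
(x(t)+x(0))^2=(x(1)+x(0))(x(t^2)+x(0))\enspace .
\]
Consider the ring $\F_2[x_f:f\in\K]$, invert all differences of distinct variables, and divide by the equations $\sum_{f\in c}x_f^j=0$ for all checks $c$ and all $j\in J$. By Theorem~\ref{thm:rigid}, the polynomials above vanish under every homomorphism from this ring to a field. They are therefore nilpotent. The identities witnessing this involve finitely many variables. Hence there is a finite set $S$, with $\cP_2\subset S\subset\K$, such that every embedding of $S$ in any field is standard on $\cP_2$.

Choose a nonzero $g_0\in\F_2[t]$ and an integer $C_0$ with $g_0S\subset\cP_{C_0}$. In particular, $\deg g_0\leq C_0-2$.

\medskip\noindent\emph{Step 2: rigidity on a large subspace.}
Let $h\geq2C_0$, put $e=h-C_0$, and let $x$ be an embedding of $\cP_h$. For $a\in\cP_e$ and $0\leq i\leq e$, the affine map $f\mapsto g_0(a+t^if)$ sends $S$ into $\cP_h$. Thus Lemma~\ref{lem:local} applies to $f\mapsto x(g_0f)$ and gives $x(g_0f)=x(0)+\beta f(\theta)$ on $\cP_e$. As $g_0\in\cP_e$ and $x$ is injective, $g_0(\theta)\neq0$. Hence $x$ agrees on $g_0\cP_e$ with the standard map
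\[
y(f)=x(0)+\beta f(\theta)/g_0(\theta)\enspace .
\]

\medskip\noindent\emph{Step 3: decoding the remaining values.}
Let $\mathrm{syn}(f)=(1,(f^j)_{j\in J})$, and let $\rho(h)$ be the dimension of the $\F_2$-span of $\mathrm{syn}(\cP_h)$. Counting coefficients gives $\rho(h)\leq m^2h+m+1$. Hence $\rho(h)-\rho(h-C_0)\leq m^2C_0$ for arbitrarily large $h$. Fix such an $h$ with $h\geq2m^3C_0+1$.

The span of $\mathrm{syn}(g_0\cP_e)$ has dimension $\rho(e)$. Reducing $\mathrm{syn}$ modulo this span gives a map $\psi$ from $\cP_h\simeq\F_2^{h+1}$ to a space of dimension at most $m^2C_0$. Its coordinates are Boolean polynomials of degree less than $2m$. The indicator of a nonempty fiber is thus a nonzero Boolean function of degree at most $2m^3C_0\leq h-1$. By the minimum distance of Reed--Muller codes~\cite[Chapter~13]{MS}, each nonempty fiber has at least four elements.

Let $f\neq f'$ lie in the same fiber. There is a subset of $g_0\cP_e$ whose symmetric difference with $\{f,f'\}$ is a check. Both $x$ and $y$ satisfy the equations of this check, and they agree on $g_0\cP_e$. Therefore
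\[
x(f)^j+x(f')^j=y(f)^j+y(f')^j\ ,\qquad j=1,3\enspace .
\]
Since $\alpha^3+\alpha'^3=(\alpha+\alpha')^3+\alpha\alpha'(\alpha+\alpha')$ and $x(f)\neq x(f')$, the two pairs have the same sum and the same product. So $\{x(f),x(f')\}=\{y(f),y(f')\}$. With a third element $f''$ of the fiber, we get
\[
y(f)\in\{x(f),x(f')\}\cap\{x(f),x(f'')\}=\{x(f)\}\enspace .
\]
Thus $x=y$, which proves~(i).

\medskip\noindent\emph{Step 4: finite fields.}
Let $r>h$, write $\F_{2^r}=\F_2(\omega)$, and let $x$ be an embedding of $\F_{2^r}$. For all $a\in\F_{2^r}$ and $i\geq0$, the map $f\mapsto x(a+\omega^if(\omega))$ is an embedding of $\cP_h$, hence standard. Lemma~\ref{lem:local} gives $x(f(\omega))=x(0)+bf(\theta)$ on $\cP_r$, with $b\neq0$. Taking for $f$ the minimal polynomial of $\omega$ shows that $\theta$ is one of its roots. This proves~(ii). \qed

\appendix

\section{Proof of Lemma~\ref{lem:test}}\label{app:test}

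Identify the finite subsets of $\K^*$ with the elements of the group algebra $\F_2[\K^*]$. Each $\chi_{jk}$ is then a ring homomorphism into the domain $\cT$. We treat both parts together. In~(i), we set $k=0$ and call a pair \emph{unwanted} if it is $(j',0)$ with $j'\in J\setminus\{j\}$. In~(ii), all pairs other than $(j,k)$ and $(k,j)$ are unwanted.

\medskip\noindent\emph{Step 1: removing the unwanted pairs.}
We claim that $\ker\chi_{j'k'}\not\subset\ker\chi_{jk}$ for each unwanted pair. If $j'=k'=0$, the set $\{1,t\}$ shows this. In the other cases, suppose that the inclusion holds, and let $\Omega$ be an algebraic closure of $\F_2(s,t)$. There is then a homomorphism $\mathrm{Im}\,\chi_{j'k'}\to\Omega$ that sends $f(s)^{j'}f(t)^{k'}$ to $f(s)^jf(t)^k$. It extends to a homomorphism from a valuation ring of $\F_2(s,t)$ to $\Omega$~\cite[Theorem~5.21]{AM}. The corresponding valuation $\nu$ vanishes on units, so
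\[
j'\nu(f(s))+k'\nu(f(t))=0\ ,\qquad f\in\K^*\enspace .
\]
If $j'\neq0$, then $\nu$ is trivial on $\F_2(s)$. Indeed, otherwise some $f$ has $\nu(f(s))<0$, which forces $k'\neq0$ and $\nu(f(t))>0$, and then $1+f$ violates the identity. Our homomorphism thus restricts to a field homomorphism $f(s)\mapsto f(\alpha)$, with $\alpha\in\Omega$ transcendental. The same holds for $t$ if $k'\neq0$. We obtain
\[
f(\alpha)^{j'}f(\beta)^{k'}=f(s)^jf(t)^k\ ,\qquad f\in\K\enspace ,
\]
where factors with exponent zero are omitted.

Apply Lemma~\ref{lem:indep} to $\Omega$, with $s$ and $t$ among the representatives. The two sides must be the same monomial. Since the nonzero exponents are odd, this gives $(j',k')\in\{(j,k),(k,j)\}$, a contradiction. The claim follows. Multiplying one witness for each unwanted pair, we get $c_0\in\F_2[\K^*]$ such that $\chi_{jk}(c_0)\neq0$ and all unwanted sums vanish on the multiples of $c_0$.

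\medskip\noindent\emph{Step 2: the image of $\chi_{jk}$.}
Let $P$ consist of the elements $s^{2^i}$, for $2^i$ in the binary expansion of $j$, and $t^{2^i}$, for $2^i$ in that of $k$. Then $f(s)^jf(t)^k=\prod_{p\in P}f(p)$. Let $A$ be the ring generated by the elementary symmetric functions of $P$, and let $\delta_P\neq0$ be the Vandermonde determinant of $P$. By~\eqref{eq:polar}, the image of $\chi_{jk}$ contains all determinants $\det(p^{e_i})_{p,i}$ with $e_i\geq0$. Since Schur polynomials span the symmetric polynomials over $\mathbb Z$, the image contains $\delta_PA$.

The field $\F_2(P)$ is the splitting field over $\mathrm{Frac}\,A$ of the separable polynomial $\prod_{p\in P}(X-p)$. An element of its Galois group permutes the elements of $P$ that are not squares, namely $s$ and, if $k\neq0$, $t$. The group is therefore trivial if $j\neq k$, and generated by the exchange of $s$ and $t$ if $j=k$.

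The ring $\F_2[P]$, which is $\F_2[s]$ or $\F_2[s,t]$, is a finite module over the Noetherian ring $A$. Its invariant elements thus form a finite $A$-module contained in $\mathrm{Frac}\,A$, so they have a common denominator $\delta\in A\setminus\{0\}$. Hence the image of $\chi_{jk}$ contains $\delta\delta_Pg$ for every invariant polynomial $g$. It is also stable under division by $f(s)^jf(t)^k$, for $f\in\K^*$. Clearing denominators, we find that it contains
\begin{itemize}
\item all of $\F_2(s)$, if $k=0$;
\item $\delta\delta_P\cT$, if $j,k\in J$ are distinct;
\item $\delta\delta_P(g+\bar g)$ for all $g\in\cT$, if $j=k$.
\end{itemize}
Multiplying the corresponding sets by $c_0$ proves the lemma, with $\Lambda=\delta\delta_P\chi_{jk}(c_0)$. When $j=k$, this element is symmetric, so that $\Lambda(g+\bar g)=\Lambda g+\overline{\Lambda g}$. \qed

\section{Proofs of Proposition~\ref{prop:tame} and Corollary~\ref{cor}}

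\begin{proof}[Proof of Proposition~\ref{prop:tame}]
Write $k=\dim\cC_G$. If $m=1$, System~\eqref{eq:system} defines a linear space of codimension $k$. It lies in none of the hyperplanes $x_w=0$ or $x_w=x_{w'}$, because $\cC_G$ has no word of weight one or two. The estimate follows.

In the second case, let $x$ be uniform on $\F_q^W$. The indicator of~\eqref{eq:system} equals
\[
q^{-mk}\sum_{\gamma\in(\cC_G\otimes\F_q)^J}\ \prod_{w\in W}(-1)^{\mathrm{Tr}(\sum_j\gamma_{j,w}x_w^j)}\enspace .
\]
For $\gamma\neq0$, let $\cC'$ be the smallest subcode with $\gamma\in(\cC'\otimes\F_q)^J$. For each $w\in\mathrm{supp}\,\cC'$, the polynomial in the exponent has odd degree less than $2m$. By Weil's bound~\cite[Theorem~5.38]{LN}, the corresponding factor has expectation at most $2m/\sqrt q$ in absolute value. Each $\cC'$ thus contributes $O(q^{m\dim\cC'-|\mathrm{supp}\,\cC'|/2})=O(q^{-1/2})$ to the expectation of the sum, while $\gamma=0$ contributes $1$.

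Adding a constraint $x_w=0$ or $x_w=x_{w'}$ gains a factor $1/q$ and loses at most two applications of Weil's bound. So these events have probability $O(q^{-mk-1/2})$ jointly with~\eqref{eq:system}. Removing them gives the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) Apply Theorem~\ref{thm:main} to the equation $1=0$ for the first claim. To obtain $\bigcup_ir_i\mathbb N$, apply it to a product of irreducible univariate polynomials of degrees $r_i$. Conversely, partition $\U_G$ into finitely many smooth connected strata. Each is geometrically irreducible over its field of constants $\F_{2^r}$. It has no point over $\F_{2^u}$ unless $r\mid u$, and it has one for all large multiples $u$ of $r$ by the Lang--Weil theorem~\cite{LW}.

(b) Use the equations $z_1^2+z_1+1=0$ and $z_{i+1}^3=z_i$ for $i<k$. They are solvable in $\F_q$ exactly when $3^k$ divides $d$, that is, when $2\cdot3^{k-1}$ divides $u$. In that case $d\geq3^k\geq2C|W|^2$ for large $k$, so Theorem~\ref{thm:main}(ii) applies.

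(c) A solution of~\eqref{eq:system}, together with an irreducible polynomial defining $\F_q$, is a certificate of polynomial size. For hardness, recall that solvability of quadratic systems over $\F_2$ is NP-complete~\cite{FY}. Add the equations $z_i^2=z_i$, apply Theorem~\ref{thm:main}, and take the least $d=2^u-1$ with $d\geq2C|W|^2$.
\end{proof}

\end{document}
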